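# HOW MANY STATES DOES A DISTANCE-INDEPENDENT SHORTEST PATH RELAXATION OF THE METRIC TRAVELING SALESMAN PROBLEM NEED?

Claude

*Autonomous unpublished manuscript*

JANUARY 2027

## ABSTRACT

The n-path relaxation of Houck, Picard, Queyranne and Vemuganti bounds the length of a tour by a shortest path computation with vertex penalties. It can be tightened by enlarging the state space. We determine how far this can be carried when the network of states is arbitrary but is fixed before the distances are known. Let $S$ be the least number of states with which optimal penalties give at least $1/t$ of the Held–Karp bound on every symmetric metric instance with $n$ vertices. We prove that

$$\log S=\Theta\left(\frac{\log^2 n}{\log (t\log n)}\right)$$

uniformly for $3\le t\le n$. Thus every such relaxation of polynomial size loses a polynomial factor, the best factor with $n^k$ states being $n^{\Theta(1/k)}$ for fixed $k\ge2$. For any constant factor $t\ge3$, the necessary and sufficient number of states is $n^{\Theta(\log n/\log\log n)}$. The lower bound is unconditional and holds already when all cities lie at two points.

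## INTRODUCTION

Houck, Picard, Queyranne and Vemuganti [11] relax the traveling salesman problem (TSP) by admitting closed walks of $n$ arcs, called n-paths, and then adjust vertex penalties to discourage repeated visits. They prove that the resulting bound is at least the assignment bound. They also strengthen the recursion so as to exclude oscillations $i,j,i$, and on their test problems this brings the bound close to that of Held and Karp [10]. Later work added other information to the states, such as accumulated vertex weights [4], the last few vertices [12], or the visited part of a neighborhood [3]. We ask what guarantee any refinement of the recursion can have, if it is to serve for all distance matrices as the recursions of reference 11 do.

The general lower bounds in the literature concern exact or almost exact methods. An exact recursion built from additions and minima has exponential size [13]. So does an exact formulation by uncapacitated flows without side constraints [7]. Pelleriti and Pokutta [15] recently proved that every linear or semidefinite formulation of the metric TSP within a factor 1.0088 has exponential size. Bounds for general linear programs cannot reach the factor 3/2, which the Held–Karp bound attains [16] with a program of polynomial size. Unbounded gaps are known for particular relaxations [9,17]. We know of no earlier result that excludes a bounded gap for all shortest path relaxations of polynomial size.

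Some restriction on the use of the distances is needed for such a result. You [17] obtains a constant factor for symmetric metric costs from neighborhoods of logarithmic size, which he selects by means of a minimum spanning tree of the instance.

Section 2 defines the relaxations and states the trade-off between size and guarantee. The lower bound occupies the next three sections. Its main difficulty is that a state need not record any vertex as visited: it may hold counts, checksums or guesses, and the penalties may have either sign. Section 3 passes to groups of vertices on which all relevant penalties are bounded. Section 4 finds an ordered list of larger groups such that the penalties for any union of them put substantial weight on its first group. A network with a good guarantee must therefore stop the first group from being repeated many times, and Section 5 counts the states that this takes. Section 6 constructs a matching relaxation, and Section 7 gives consequences and limitations.

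## 2. SHORTEST PATH RELAXATIONS OF TSP

Let $V=\{2,\dots,n\}$. An *n-path* is a closed walk of $n$ arcs, without loops, that meets vertex 1 only at its ends. We identify it with the word of length $n-1$ over $V$ that lists its other vertices. A word is *elementary* if no letter is repeated, so the tours are the elementary n-paths. For a function $\pi$ on letters, $\pi(A)$ is its sum over a set $A$, and $\pi(w)$ is its sum over a word $w$, counted with multiplicity. Logarithms are to base 2.

A *relaxation* $R$ is an acyclic directed network, whose nodes are called *states*, with the following properties.

(i) There are a source and a sink, both labeled 1. Every other state is labeled by a vertex of $V$.

(ii) The labels along every path from source to sink form an n-path.

(iii) Every tour arises from at least one such path.

The *size* of $R$ is its number of states, which is at least $n$. The plain n-path recursion has at most $n^2$ states, and n-paths without oscillations can be represented with at most $n^3$.

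Let $C(R)$ be the set of n-paths arising in (ii). Let $d_c$ be the length of $c$, and let $a_{ci}$ be its number of visits to $i$. The bound given by optimal vertex penalties is

$$z_R=\min\Big\{\sum_{c\in C(R)}d_cx_c\ :\ \sum_{c\in C(R)}a_{ci}x_c=1\ \ (i\in V),\ \ x\ge0\Big\}. \tag{2.1}$$

This is the program LP1 of reference 11 with columns $C(R)$. By duality,

$$z_R=\max\{\pi(V)\ :\ \pi(c)\le d_c\text{ for all }c\in C(R)\}. \tag{2.2}$$

A *metric* is a symmetric nonnegative distance matrix satisfying the triangle inequality. For a metric, the degree constraints can be omitted from the subtour linear program without changing its value [8]. The Held–Karp bound $z_{HK}$ is then the minimum of $\sum_e d_ey_e$ over nonnegative edge weights $y$ that give every cut a weight of at least 2. We say that $R$ has *ratio* $t$ if $z_R\ge z_{HK}/t$ for every metric.

For nonempty $U\subseteq V$, the *two-point metric* $d^U$ has distance $1/2$ between $U$ and its complement, and distance 0 within each side. A *stay* of a word in $U$ is a maximal nonempty stretch of consecutive letters from $U$. Let $r_U(w)$ be the number of stays. Under $d^U$ an n-path $c$ has length $r_U(c)$, and both $z_{HK}$ and the optimal tour length equal 1. The zero distances are only a convenience, since adding $\epsilon$ to all distances adds $n\epsilon$ to each of these values and to $z_R$.

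**Theorem 1.** Let $S(n,t)$ be the least size of a relaxation with ratio $t$. There are absolute constants $\gamma_1,\gamma_2>0$ such that, for all sufficiently large $n$ and all integers $3\le t\le n$,

$$\gamma_1\frac{\log^2n}{\log(t\log n)}\ \le\ \log S(n,t)\ \le\ \gamma_2\frac{\log^2n}{\log(t\log n)}.$$

The lower bound holds even if the ratio is required only for the two-point metrics.

## 3. OPTIMAL PENALTIES FOR TWO-POINT METRICS

In Sections 3 to 5, $R$ is a relaxation of size $S$ with $z_R\ge1/t$ for every two-point metric. By (2.2) we may fix, for each nonempty $U\subseteq V$, penalties $\pi_U$ satisfying

$$\pi_U(c)-\pi_U(V)\le r_U(c)-1/t\qquad\text{for all }c\in C(R). \tag{3.1}$$

Put

$$J=\lfloor n^{1/200}\rfloor,\qquad N=J^{51},\qquad p=2J^{53},\qquad M=\lfloor\log S\rfloor+1,$$

so that $2^M>S$. We may assume

$$\log S\le\log^2n\qquad\text{and}\qquad(t\log n)^{50}\le J. \tag{3.2}$$

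Indeed, if the first condition fails there is nothing to prove. If the second fails, the claimed lower bound follows from $S\ge n$ for a small enough $\gamma_1$. All estimates below are for $n$ larger than an absolute constant.

Fix one path of $R$ for each tour. If the paths of two tours meet in a state, the beginning of the first followed by the end of the second gives a member of $C(R)$. We call this *splicing*.

We use the sunflower lemma [6]: among more than $g!(p-1)^g$ sets of size $g$, there are $p$ sets whose pairwise intersections are all equal. Removing this common part leaves $p$ disjoint nonempty *petals* of equal size. In what follows, a family of disjoint vertex sets is identified with its union when it appears as a subscript or an argument.

**Lemma 1.** There is a family $Z$ of $p$ disjoint nonempty subsets of $V$, all of the same size, with the following property. For every nonempty $U\subseteq Z$ and all disjoint $A,B\subseteq Z$ with $|A|=|B|$,

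$$\pi_U(A)-\pi_U(B)\le3,\qquad\text{and}\qquad\pi_U(A)-\pi_U(B)\le-\frac1{2t}\ \text{ if }U\subseteq B. \tag{3.3}$$

*Proof:* Suppose that every such family has a triple $(U,A,B)$ violating (3.3). We construct families $Z_1,\dots,Z_M$ on disjoint sets of vertices, with violating triples $(U_i,A_i,B_i)$. Writing $\pi_i=\pi_{U_i}$, we require that for $i<j$ the values of $\pi_i$ on the members of $Z_j$ differ by at most $n^{-3}$. All members will have size at most $g=10M$.

When $Z_j$ is to be chosen, at least $n-1-Mpg\ge n/2$ vertices are unused. To each set $G$ of $g$ unused vertices assign a tour beginning with $G$, and record its state after $g$ steps. If $G$ and $G'$ have the same state, splicing in both orders and (3.1) give $|\pi_i(G)-\pi_i(G')|\le n$. We can therefore divide the sets $G$ into at most $Sn^{4M}\le n^{g/2}$ classes, within each of which every $\pi_i$ with $i<j$ varies by at most $n^{-3}$. Some class has at least

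$$(n/2g)^g\,n^{-g/2}>(gp)^g$$

members, so it contains a sunflower. Let $Z_j$ consist of its petals. The common part cancels from all differences, so the requirement is met.

Now list the vertices of each $A_i$ and each $B_i$ so that those in $U_i$ are consecutive. List all remaining vertices of $V$ so that, for every $i$, those in $U_i$ are consecutive. Consider the $2^M$ tours

$$E_1\cdots E_M\ \big|\ E'_1\cdots E'_M\ (\text{remaining vertices}),$$

where $(E_i,E_i')$ is $(A_i,B_i)$ or $(B_i,A_i)$. Two of them have the same state at the bar. Let $i$ be the first index at which they differ. Splice the beginning of the tour with $E_i=A_i$ to the end of the other.

The resulting n-path $c$ contains $A_i$ twice and omits $B_i$. Earlier indices contribute nothing to $\pi_i(c)-\pi_i(V)$, and later ones contribute at most $n^{-2}$ in absolute value. By (3.1),

$$\pi_i(A_i)-\pi_i(B_i)\le r_{U_i}(c)-1/t+n^{-2}\le r_{U_i}(c)-1/(2t).$$

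But $r_{U_i}(c)\le3$, and $r_{U_i}(c)=0$ if $U_i\subseteq B_i$. So the $i$th triple satisfies (3.3), a contradiction. ∎

From now on the members of $Z$ are treated as letters, each standing for a fixed list of its vertices. For nonempty $U\subseteq Z$ and $z\in Z$, let $\sigma_U(z)$ be $\pi_U(z)$ minus a median of the values of $\pi_U$ on $Z$. Taking the upper and lower halves of $Z$ as $A$ and $B$ in (3.3) gives

$$\sum_{z\in Z}|\sigma_U(z)|\le3. \tag{3.4}$$

If $|U|\le N$, take $B=U$, and let $A$ consist of the $|U|$ letters outside $U$ with smallest $|\sigma_U|$. Then $\sigma_U(A)\ge-3N/(p-N)\ge-1/(4t)$, and (3.3) gives

$$\sigma_U(U)\ge\frac1{4t}. \tag{3.5}$$

The next lemma lets us work with short words without having to complete them to tours. An *automaton* is a directed graph with arcs labeled by letters and with sets of initial and final states. It *accepts* the words read along paths from an initial to a final state. It need not be deterministic.

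**Lemma 2.** There are an alphabet $\Sigma\subseteq Z$ of $N$ letters and an automaton $\mathcal A$ over $\Sigma$, with at most $S$ states, such that:

(i) $\mathcal A$ accepts every elementary word over $\Sigma$;

(ii) if $U\subseteq\Sigma$ is nonempty, $\mathcal A$ accepts $w$, and $r_U(w)\le1$, then $\sigma_U(w)\le16$.

*Proof:* Let $\omega$ list the vertices of $V$ lying in no member of $Z$. Given $\Sigma\subseteq Z$, call a word over $Z\setminus\Sigma$ *outer* if no letter occurs in it more than twice. Define $\mathcal A(\Sigma)$ on the states of $R$ as follows. There is an arc labeled $z$ from $s$ to $s'$ if the vertices of $z$ can be read along a path from $s$ to $s'$ in $R$, not counting the label of $s$. A state is initial if an outer word $\alpha$ leads to it from the source. It is final if $\beta\omega$, followed by vertex 1, leads from it to the sink for some outer word $\beta$.

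If $w$ is accepted, then $\alpha w\beta\omega\in C(R)$ for some outer $\alpha$ and $\beta$. The word $\alpha w\beta$ has exactly $p$ letters, so the median cancels in (3.1), and

$$\sigma_U(\alpha w\beta)-\sigma_U(Z)\le r_U(w).$$

By (3.4), $\sigma_U(w)\le r_U(w)+3+6+6$. Thus (ii) holds for every $\Sigma$.

Take disjoint alphabets $\Sigma_1,\dots,\Sigma_M\subseteq Z$ of size $N$. Suppose that each $\mathcal A(\Sigma_i)$ rejects an elementary word $w_i$. Let $w_i'$ list the other letters of $\Sigma_i$. For $I\subseteq\{1,\dots,M\}$ form the tour

$$w_1\cdots w_M\ (w_i':i\in I)\ \big|\ (w_i':i\notin I)\ (\text{remaining letters of }Z)\ \omega.$$

Two different sets $I,I'$ give the same state at the bar. Name them so that there is an $i\in I'\setminus I$. Splicing the beginning for $I$ to the end for $I'$ omits $w_i'$. The result is $\alpha w_i\beta\omega$, with $\alpha$ and $\beta$ outer for $\Sigma_i$. So $\mathcal A(\Sigma_i)$ accepts $w_i$, a contradiction. ∎

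## 4. CONCENTRATION OF THE PENALTIES

By Lemma 2(ii), letters that can be repeated many times within one stay carry little positive penalty. We establish two kinds of repetition. In the first, almost all letters of a set are repeated together. In the second, a single letter is repeated much more often. Put

$$m=J^{22},\quad T=J^{18},\quad\Delta=J^{12},\quad\rho=\ell=J^3,\quad\delta=J^{-2}.$$

In the next two lemmas $W\subseteq\Sigma$ has at least $N/2$ letters, and $Y$ is a uniformly random elementary word of length $m$ over $W$. We also write $Y$ for its set of letters. Acceptance refers to $\mathcal A$.

**Lemma 3.** With probability at least $3/4$ there is an accepted word $w_1\cdots w_\rho$ over $W$ in which each $w_k$ is elementary, has length $m$, and differs from $Y$ in at most $\Delta$ positions.

*Proof:* Let $F(s,s')$ be the set of elementary words in $W^m$ leading from $s$ to $s'$. Call it small if it has fewer than $|W|^m/(4\rho S^2)$ members.

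Cut a uniformly random word of $W^{\rho m}$ into $\rho$ pieces of length $m$. The word is elementary with probability at least $1/2$, because $(\rho m)^2\le|W|$. Some piece belongs to a small set with probability at most $1/4$. Hence there is an elementary word with no piece in a small set. An accepting path for it gives states $s_0,\dots,s_\rho$, with $s_0$ initial and $s_\rho$ final, such that no $F_k=F(s_{k-1},s_k)$ is small. Every concatenation of words from $F_1,\dots,F_\rho$ is accepted.

For $Y'$ uniform in $W^m$ and nonempty $F\subseteq W^m$, the bounded differences inequality [14], applied to both tails of the Hamming distance to $F$, gives

$$\Pr[Y'\in F]\cdot\Pr[\operatorname{dist}(Y',F)\ge\Delta]\le e^{-\Delta^2/m}=e^{-J^2}.$$

Conditioning on $Y'$ being elementary at most doubles probabilities. So $Y$ is farther than $\Delta$ from some $F_k$ with probability at most $8\rho^2S^2e^{-J^2}<1/4$. ∎

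Call $v\in W\setminus Y$ *repeatable* if some accepted word contains $v$ at least $T/2$ times, while its other letters are distinct and belong to $Y$.

**Lemma 4.** With probability at least $1/2$, all but at most $12\delta N$ letters of $W\setminus Y$ are repeatable.

*Proof:* From fixed disjoint positions of $Y$ take words $y_1,\dots,y_T$ of length $\ell$ and sets $C_1,\dots,C_T$ of size $\ell-1$. This is possible since $2\ell T\le m$. Choose an accepting path for $y=y_1\cdots y_T$ by a rule depending only on $y$. Let $s_0,\dots,s_T$ be its states at the boundaries of the pieces. Choose $v$ uniformly from $W\setminus Y$, and let $G_k$ be the set of the $2\ell$ letters in $y_k$, $C_k$ and $\{v\}$.

For states $s,s'$, let $D_k(s,s')$ be the set of letters that occur in some elementary word over $G_k$ leading from $s$ to $s'$. Given $G_k$, the letters of $y_k$ form a uniform $\ell$-subset of it. They lie in a specified subset of size at most $(1-\delta)2\ell$ with probability at most $e^{-\delta\ell}$. They always lie in $D_k^*=D_k(s_{k-1},s_k)$. A union bound over all pairs of states therefore gives

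$$\Pr\big[|D_k^*|\le(1-\delta)2\ell\big]\le S^2e^{-J}\le\delta.$$

Given $y$ and $G_k$, the set $D_k^*$ is determined, and $v$ is uniform among the $\ell$ letters of $G_k$ outside $y_k$. It follows that $\Pr[v\notin D_k^*]\le\delta+2\delta$. By Markov's inequality, with probability at least $1-6\delta$ we have $v\in D_k^*$ for at least $T/2$ indices $k$.

For each such $k$, replace $y_k$ by an elementary word over $G_k$ that contains $v$ and leads from $s_{k-1}$ to $s_k$. This shows that $v$ is repeatable. The expected number of letters that are not repeatable is thus at most $6\delta N$, and a second use of Markov's inequality finishes the proof. ∎

**Theorem 2.** There are disjoint nonempty sets $X_1,\dots,X_J\subseteq\Sigma$ with the following property. If $I\subseteq\{1,\dots,J\}$ has least element $j$ and $U=\bigcup_{i\in I}X_i$, then $\sigma_U(X_j)\ge1/(5t)$.

*Proof:* Start with $W_1=\Sigma$. At step $j$ choose a word $Y$ over $W_j$ satisfying the conclusions of both Lemma 3 and Lemma 4. Let $X_j$ be the set of letters of $Y,w_1,\dots,w_\rho$, so that $|X_j|\le m+\rho\Delta$. Let $W_{j+1}$ be the set of repeatable letters of $W_j\setminus X_j$. Each step discards at most $13N/J^2$ letters, so $|W_j|\ge N/2$ for all $J$ steps.

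Let $I,j,U$ be as stated, and let $i\in I$ with $i>j$. Every $v\in X_i$ was repeatable at step $j$, by a word whose letters lie in $X_j\cup\{v\}\subseteq U$. Lemma 2(ii) and (3.4) give

$$\sigma_U(v)\le\frac{16+3}{T/2}=\frac{38}T.$$

The word $w_1\cdots w_\rho$ of step $i$ also lies in $U$, so one of its pieces has $\sigma_U(w_k)\le16/\rho$. This piece is elementary and omits at most $\rho\Delta$ letters of $X_i$. Hence

$$\sigma_U(X_i)\le\frac{16}\rho+\frac{38\rho\Delta}T=\frac{54}{J^3}.$$

By (3.5), $\sigma_U(X_j)\ge1/(4t)-54/J^2\ge1/(5t)$. ∎

The penalties can now be eliminated from the problem. Put $q=111t$.

**Lemma 5.** There is an automaton $\mathcal B$ over $\{1,\dots,J\}$, with at most $S$ states, that accepts every elementary word and rejects every word $\alpha w\beta$ such that:

(i) $\alpha$ and $\beta$ are each elementary and contain no letter of $w$;

(ii) the least letter of $w$ occurs at least $q$ times in $w$, and every other letter at most twice.

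*Proof:* Let $\mathcal B$ read the letter $i$ as $\mathcal A$ reads a fixed list of $X_i$. All elementary words are accepted. Given $\alpha w\beta$ as stated, let $U$ be the union of the $X_i$ for $i$ occurring in $w$. The corresponding word over $\Sigma$ has one stay in $U$. By Theorem 2 and (3.4), its $\sigma_U$-value is at least $q/(5t)-6>16$. By Lemma 2(ii) it is rejected. ∎

## 5. A LOWER BOUND ON THE NUMBER OF STATES

The task of $\mathcal B$ resembles that of the separating automata used for parity games, for which Czerwiński et al. [5] prove a quasi-polynomial lower bound. Their theorem concerns infinite words. Here only elementary finite words have to be accepted, and a different argument is needed.

Put

$$K=4M,\qquad L=2qK,\qquad b=(L+1)K,\qquad\nu=\lfloor\sqrt J\rfloor,\qquad\lambda=\frac1L\sqrt{\frac\nu{12}}.$$

Since $2^K>S^4$ and $L<n\le S$, we have

$$(L+1)(S+1)2^{-K}\le\tfrac18\qquad\text{and}\qquad2qS^22^{-K}<\tfrac18. \tag{5.1}$$

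We define sets of elementary words, called *schemes*, each with its own alphabet. A scheme of height 0 consists of a single word of one letter. The alphabet of a scheme of height $h\ge1$ consists, in increasing order, of $\nu$ *classes* $A_1,\dots,A_\nu$ of $L$ letters each, followed by the disjoint alphabets of $b$ schemes of height $h-1$. These subschemes are distributed among *slots* $0,\dots,L$, with $K$ in each slot. The words of the scheme are all

$$u_0\,x_1\,u_1\,x_2\cdots x_L\,u_L,$$

where $x_1\cdots x_L$ is an ordering of one class, and $u_i$ is a concatenation, in a fixed order, of one word from each subscheme of slot $i$. By induction the alphabet has at most $(\nu+1)b^h-\nu$ letters.

A path of $\mathcal B$ reading a word $w$ of a scheme is *proper* if it is the middle part of an accepting path for some $\alpha w\beta$, where $\alpha$ and $\beta$ are each elementary and avoid the alphabet of the scheme. The part of a proper path that reads the word of a subscheme is proper for that subscheme.

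**Lemma 6.** If at least half of the words of a scheme of height $h$ have a proper path with all states in $Q$, then $|Q|\ge\lambda^h$.

*Proof:* The case $h=0$ is clear. Let $h\ge1$ and $f=\lambda^{h-1}$, and suppose that $|Q|<\lambda f$. Choose one proper path in $Q$ for every word that has one. We shall assemble parts of the chosen paths into an accepting path that Lemma 5 forbids.

*Step 1. Selecting a class.* For $1\le i\le L$, say that class $j$ *links* the triple $(i,s,s')$ if the chosen path of some word of class $j$ visits $s$ while reading $u_{i-1}$ and $s'$ while reading $u_i$. The end states of these two parts are included. The triple is *scarce* for $j$ if $j$ links it and fewer than $L$ later classes do.

There are at most $L|Q|^2$ triples, and each is scarce for at most $L$ classes. At least $\nu/3$ classes have chosen paths for at least a quarter of their words. Among these, fix a class $j$ whose number of scarce triples is at most

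$$3L^2|Q|^2/\nu<f^2/4.$$

*Step 2. Avoiding the scarce triples.* Call $s$ *crowded* if it is the first state of at least $f/2$ triples scarce for $j$. The set $H_0$ of crowded states has fewer than $f/2$ members. For each $s$ that is not crowded, let $H(s)$ consist of $H_0$ and all $s'$ such that some $(i,s,s')$ is scarce for $j$. Counting $H_0$, we have at most $S+1$ sets, each of size less than $f$.

Let $H$ be one of these sets. By induction, fewer than half of the words of any subscheme have a proper path in $H$. In a uniformly random word of class $j$, the $K$ words making up $u_i$ are independent. So all of them have proper paths in $H$ with probability at most $2^{-K}$.

Call a word of class $j$ *marked* if it has a chosen path and, for every $i$ and every such $H$, the part of that path reading $u_i$ has a state outside $H$. By (5.1), at least $1/4-1/8=1/8$ of the words of class $j$ are marked.

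On the chosen path of each marked word, select successively a state $s_0\notin H_0$ in slot 0 and a state $s_i\notin H(s_{i-1})$ in slot $i$, for $i=1,\dots,L$. No selected state is crowded, so this is well defined. Every $(i,s_{i-1},s_i)$ is linked by $j$ and is not scarce. It is therefore linked by at least $L$ later classes.

*Step 3. Repeating a letter.* Divide the indices $1,\dots,L$ into $2q$ intervals of length $K$. For $1\le k\le2q$, let $D_k(s,s')\subseteq A_j$ be the set of letters $x_i$, with $i$ in interval $k$, that occur in marked words having $s_{(k-1)K}=s$ and $s_{kK}=s'$.

In a random word of class $j$, the $K$ letters $x_i$ of interval $k$ lie in a specified set of size at most $L/2$ with probability at most $2^{-K}$. There are at most $2qS^2$ sets $D_k(s,s')$. By (5.1), some marked word $w^*$ therefore satisfies

$$|D_k(s_{(k-1)K},s_{kK})|>L/2\qquad\text{for }k=1,\dots,2q.$$

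Some letter $y\in A_j$ belongs to at least $q$ of these $2q$ sets. In each corresponding interval, replace the selected states of $w^*$ by those of a marked word that has the same two boundary states and contains $y$ there.

We obtain states $s_0,\dots,s_L$ in which $s_0$ and $s_L$ are still those of $w^*$, and every $(i,s_{i-1},s_i)$ is linked by at least $L$ later classes. For at least $q$ indices $i$, part of a chosen path with $x_i=y$ leads from $s_{i-1}$ in slot $i-1$ to $s_i$ in slot $i$.

*Step 4. Making that letter the least.* For these indices use the parts just described. For every other $i$, go from $s_{i-1}$ to $s_i$ along a chosen path of a later class that links the triple, taking a different class each time. Before $s_0$ and after $s_L$, follow the accepting path that makes the chosen path of $w^*$ proper.

The word accepted is $\alpha w\beta$, where $w$ is over the alphabet of the scheme, and $\alpha$ and $\beta$ are each elementary and avoid that alphabet. The least letter of $w$ is $y$, and it occurs at least $q$ times. A letter of a later class occurs at most once. The letters of each slot are supplied by only two elementary pieces, so they occur at most twice. This contradicts Lemma 5. ∎

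*Proof of the lower bound in Theorem 1:* We have $b=O(tM^2)$, so (3.2) gives $b\le(t\log n)^5\le J^{1/10}$. In particular $\lambda\ge J^{1/8}$. Let

$$h=\Big\lfloor\frac{\log J}{3\log b}\Big\rfloor\ge\frac{\log J}{5\log b}.$$

A scheme of height $h$ needs at most $(\nu+1)J^{1/3}\le J$ letters. All its words are elementary, so they have proper paths with $\alpha$ and $\beta$ empty. Lemma 6, applied to the set of all states, yields

$$\log S\ge h\log\lambda\ge\frac{\log^2J}{200\log(t\log n)}.$$

Since $J=\lfloor n^{1/200}\rfloor$, this is the required bound. ∎

## 6. A MATCHING REFINEMENT

You [17] observes that if some vertex of $U$ is visited at most once in each stay, then every solution of (2.1) enters $U$ at least once on average. We enforce an approximate form of this condition for all $U$ together, using the least vertex of $U$. The construction combines the prefix and suffix decomposition known from range queries [1] with color coding [2].

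Put $g=\lceil\log n\rceil$, and in this section let $b=(t-2)g$ and $h=\lceil\log n/\log b\rceil$. For $0\le i\le h$, divide the positions $1,\dots,n-1$ into consecutive *intervals of level* $i$, of length $b^i$, the last possibly shorter. Level $h$ has a single interval. An interval of level $i+1$ is the union of at most $b$ intervals of level $i$, its *children*. Group them into at most $t-2$ *bundles* of at most $g$ consecutive children.

Call an n-path *allowed* if it obeys two rules.

(a) In each interval, every nonempty prefix and every nonempty suffix contains its own least letter only once.

(b) The children in each bundle have distinct least letters.

Every tour is allowed.

**Lemma 7.** In an allowed n-path, every stretch of consecutive positions contains its least letter at most $t$ times.

*Proof:* Take the interval of lowest level containing the stretch. If the level is 0, the claim is clear. Otherwise the stretch consists of a suffix of one child, some whole children, and a prefix of another child. By (a), its least letter occurs at most once in each of these parts. By (b), it occurs in at most one of the whole children from each bundle. The total is at most $2+(t-2)$. ∎

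**Lemma 8.** For large $n$, the allowed n-paths form the set $C(R)$ of a relaxation of size at most $n^{6h+9}$.

*Proof:* A random map $V\to\{1,\dots,g\}$ is injective on a given $g$-set with probability $g!/g^g\ge e^{-g}$. There are fewer than $n^g$ such sets. Hence there is a family $\Phi$ of at most $\lceil e^gg\ln n\rceil\le n^2$ maps such that every set of at most $g$ vertices is mapped injectively by one of them.

A state records a position $k$ and its vertex $v_k$, and arcs require $v_{k+1}\ne v_k$. For each level, the state also records two vertices $f_k$ and $f'_k$. We require $f_k=v_k$ at the first position of an interval of that level, and $f'_k=v_k$ at the last. Inside an interval, an arc from position $k$ to $k+1$ requires

$$v_{k+1}\ne f_k,\quad f_{k+1}=\min(f_k,v_{k+1}),\qquad v_k\ne f'_{k+1},\quad f'_k=\min(v_k,f'_{k+1}).$$

On a path from source to sink, $f_k$ and $f_k'$ are then the prefix and suffix minima, and the two inequalities express rule (a).

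For each level below $h$, the state further records a map $\phi\in\Phi$ and a subset of $\{1,\dots,g\}$. When a bundle of intervals of that level begins, $\phi$ is chosen freely and the subset is emptied. When one of its intervals ends at position $k$, the value $\phi(f_k)$ must be absent from the subset and is added to it. These tests can be passed exactly when rule (b) holds.

Each level contributes at most $n^2\cdot n^2\cdot2^g\le n^6$ possibilities. With the position, the vertex, the source and the sink, there are at most $n^{6(h+1)+2}+2$ states. ∎

*Proof of the upper bound in Theorem 1:* Let $R$ be given by Lemma 8, and let $x$ be feasible in (2.1). Let $y_e$ be the number of traversals of the edge $e$, summed over the n-paths with weights $x_c$. Take a nonempty $U\subseteq V$ with least vertex $u$. Lemma 7, applied to each stay, gives $a_{cu}\le t\,r_U(c)$. The weight of the cut around $U$ is therefore

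$$2\sum_cx_c\,r_U(c)\ge\frac2t\sum_cx_c\,a_{cu}=\frac2t.$$

So $ty$ gives every cut a weight of at least 2, and $t\,z_R\ge z_{HK}$ for every metric. Finally, $(t\log n)/3\le b\le n^2$ implies $h=O(\log n/\log(t\log n))$, and Lemma 8 gives the stated size. ∎

## 7. CONSEQUENCES AND LIMITATIONS

For fixed $k\ge2$ and large $n$, Theorem 1 shows that the best ratio attainable with $n^k$ states is $n^{\Theta(1/k)}$, with absolute constants in the exponent. For small $k$, the upper estimate comes from the plain n-path relaxation, which has ratio $n$ by the argument just given. For every constant $t\ge3$ we obtain $S(n,t)=n^{\Theta(\log n/\log\log n)}$, and the same order holds when $t$ is any fixed positive power of $\log n$.

The Held–Karp bound may be replaced in these statements by the optimal tour length, provided $t\ge5$. The two agree on two-point metrics, and they differ by a factor of at most 3/2 on every metric [16].

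Excluding longer and longer oscillations falls far short of this trade-off. Suppose that all cycles of at most $k$ arcs are excluded and that $k+1$ divides $n-1$. Divide $V$ into groups of $k+1$ vertices. For each group, give weight $(k+1)/(n-1)$ to an n-path that circles repeatedly through it. If $U$ is one of the groups, this solution of (2.1) has value $(k+1)/(n-1)$ under $d^U$. The loss thus remains linear in $n$ for every fixed $k$, whereas Section 6 reduces it to $n^\epsilon$ with polynomially many states, for any fixed $\epsilon>0$.

The lower bound also covers networks that admit walks of other lengths, such as those built from fixed vertex weights [4] or fixed neighborhoods [3]. Restricting such a network to n-paths by a step counter multiplies its size by at most $n$ and cannot lower its bound.

The lower bound does not cover networks chosen after the distances have been examined, or additional cutting planes in (2.1). It counts states, which may be more numerous than the labels that survive dominance tests on a particular instance. We have made no attempt to bring the constants $\gamma_1$ and $\gamma_2$ close together, and the proof gives no information at the sizes tested in reference 11.
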